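# A One-Induction Proof of the Lower Bounds for Heterogeneous Two-Stage Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In conservative two-stage group testing, a round of pooled tests is followed by an individual test of every sample that was in no negative pool. For noiseless tests and independent samples drawn from clusters of different prevalence, Attia, Chang and Tandon gave two lower bounds on the expected number of tests. Earlier proofs of such bounds combine a correlation inequality, an averaging argument and an optimization. We obtain both bounds, with the same constants and the same pool size constraint, from one short induction. The idea is to let individual tests have arbitrary prices, so that a pool can be traded for a discount on its members. The proof uses only independence and the inequality $y\ge 1+\ln y$. The same induction gives a further bound in which each cluster is charged according to its own prevalence.

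**Index Terms**—Group testing, two-stage algorithms, heterogeneous prevalence, lower bounds.

## I. INTRODUCTION

Pooled testing goes back to Dorfman [1], who observed that one negative test on a mixture clears every sample in it. Conservative two-stage algorithms extend his procedure by allowing the pools to overlap. All pools are tested in parallel, and the samples they fail to clear are then tested one by one.

Attia, Chang and Tandon [2] studied these algorithms for a population divided into risk clusters. Their Theorem 1 gives two lower bounds on the expected number of tests, in terms of the cluster sizes, the prevalence rates and the largest permitted pool. The obstacle in proving such a result is that overlapping pools have dependent outcomes. In this paper we remove the pools one at a time, so that only the effect of a single pool has to be estimated.

*Main contributions:* We give a self-contained proof of [2, Theorem 1] in its original setting of independent samples and noiseless tests. We first generalize the claim by giving each individual test a price (Lemma 1). Deleting a pool and lowering the prices of its members then leads to a smaller instance of the same claim. Each of the two bounds is a substitution into this lemma. A third substitution gives a cluster-wise bound (Corollary 1), which is much closer to the achieved performance on an example from [2].

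*Related work:* The closest earlier proof is that of Aldridge [3, Theorems 5 and 6] for equal prevalence, which [2] adapts to clusters. Before that, Mézard and Toninelli [4] proved a bound of the same type and found the sharp constant $1/(\ln 2)^2$ for small prevalence. Both [3] and [4] rest on a product estimate obtained from the Harris–FKG inequality [5], [6]. For equal prevalence, Agarwal, Jaggi and Mazumdar [7, Lemma 4] proved that estimate by repeatedly replacing shared samples with fresh ones. A version for unequal prevalence, proved by FKG, is in [8, Theorem 1].

Our two elementary ingredients are classical. The single-pool estimate (10) is an easy special case of Harris's inequality, and we prove it directly. The inequality $y\ge1+\ln y$ is the one behind Pólya's proof of the AM–GM inequality. What we add is the induction with variable prices.

## II. SYSTEM MODEL

There are $N\ge2$ samples in $C$ clusters, and cluster $c$ has $\alpha_cN$ members. Sample $n$ belongs to cluster $\gamma_n$ and has status $v_n\in\{0,1\}$, where $1$ means positive. The statuses are independent, with $P(v_n=1)=p_{\gamma_n}$ and $0<p_c<1$. Put $q_c=1-p_c$ and $q_{\max}=\max_c q_c$.

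A *design* $D$ is a finite list of *pools*, each a set of at most $s_{\max}$ samples, where $s_{\max}\ge2$. Pools may overlap and may mix clusters. We write $S^+$ for the event that pool $S$ is positive, i.e., contains a positive sample. Tests are noiseless and take place in two stages.

- *Stage 1:* Every pool of $D$ is tested.
- *Stage 2:* Every hidden sample is tested individually. Sample $n$ is *hidden*, an event denoted by $H_n$, if all pools containing it are positive.

In particular, a sample is hidden if it is positive or lies in no pool. The expected number of tests per sample is

$$
T(D)=\frac1N\Big(|D|+\sum_{n=1}^N P(H_n)\Big). \tag{1}
$$

Let $T^{\mathrm{opt}}$ be the minimum of $T(D)$ over all designs. Choosing the design at random only averages (1), so it cannot do better.

Deleting a pool with at most one member saves a test in Stage 1 and adds at most one in Stage 2. When bounding $T^{\mathrm{opt}}$, we therefore assume that all pools have at least two members. If a pool has $w_c$ samples from cluster $c$, its composition then lies in

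$$
\mathcal W=\Big\{(w_1,\dots,w_C)\in\mathbb Z^C:\ 0\le w_c\le\alpha_cN,\ \ 2\le w\le s_{\max}\Big\},
$$

where $w=\sum_c w_c$. The constants of [2, (15) and (16)] are

$$
f=\max_{\mathcal W}\Big\{-w\ln\Big(1-\prod_{c=1}^C q_c^{w_c}\Big)\Big\}, \tag{2}
$$

$$
g=\max_{\mathcal W}\Big\{-\sum_{c:\,w_c\ge1}w_c\ln\big(1-q_c^{w_c-1}q_{\max}^{\,w-w_c}\big)\Big\}. \tag{3}
$$

Both are positive and finite.

## III. OVERVIEW OF EARLIER PROOFS

For comparison, we recall the route of [2] and [3]. Nothing in this section is used later.

- *Product estimate:* One shows that
$$
P(H_n)\ge\prod_{S\in D:\,n\in S}P(S^+), \tag{4}
$$
or its analogue conditional on $v_n=0$.
- *Averaging:* The AM–GM inequality is applied across the samples. The resulting double sum over samples and pools is exchanged and bounded. This gives a lower bound on the cost of Stage 2 that is exponential in $|D|/N$.
- *Optimization:* The total is minimized over $|D|/N$ by differentiation.

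In [2], these steps are carried out separately for each bound. In [4], the averaging is done over the degree profiles of the samples and is followed by a linear program.

We note that [2, (23)] writes (4) as an equality, which need not hold. For the pools $\{1,2\}$ and $\{1,3\}$ at prevalence $1/2$, the two sides for $n=1$ are $5/8$ and $9/16$. That argument therefore needs a correlation inequality as an additional input, as in [3]. Its conclusion is unaffected.

## IV. MAIN RESULTS AND DISCUSSIONS

We first state the lemma and then its consequences. The proofs are in the appendices.

### A. Trading a Pool for a Discount

Suppose that a pooled test costs $1$ and that the individual test of sample $n$ costs $x_n$. We will see that a pool $S$ saves no more in Stage 2 than we would save by multiplying its members' prices by $P(S^+)$. Every pool can thus be exchanged for a discount, until no pools remain. The following lemma (proved in Appendix A) records the outcome.

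**Lemma 1:** *For each sample $n$, let $P_n$ be either $P$ or $P(\,\cdot\mid v_n=0)$, and let $\mu_n>0$. Suppose that every pool $S$ of a design $D$ satisfies*

$$
-\sum_{n\in S}\mu_n\ln P_n(S^+)\le1. \tag{5}
$$

*Then, for all prices $x_1,\dots,x_N>0$,*

$$
|D|+\sum_{n=1}^N x_nP_n(H_n)\ \ge\ \sum_{n=1}^N\mu_n\Big(1+\ln\frac{x_n}{\mu_n}\Big). \tag{6}
$$

Condition (5) says that the discount replacing a pool lowers the right side of (6) by at most $1$, which is what the pool costs.

### B. Lower Bounds for a Heterogeneous Population

Taking all weights equal to $1/f$, or all equal to $1/g$, gives the theorem of [2] (proved in Appendix B).

**Theorem 1 (Attia, Chang and Tandon [2]):** *In the model of Section II,*

$$
1)\quad T^{\mathrm{opt}}\ge\frac{1+\ln f}{f}, \tag{7}
$$

$$
2)\quad T^{\mathrm{opt}}\ge\sum_{c=1}^C\alpha_cp_c+\frac1g\Big(\sum_{c=1}^C\alpha_c\ln(1-p_c)+\ln g+1\Big). \tag{8}
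$$

Each $T(D)$ is a polynomial in the prevalence rates. By continuity, the bounds therefore also hold when some $p_c\in\{0,1\}$, provided their right sides are defined.

Lemma 1 also lets the weights vary between clusters. This gives a by-product (proved in Appendix C) that is not needed for Theorem 1.

**Corollary 1:** *In the model of Section II, let $m_c=\min\{1,\,-\ln q_c/(\ln2)^2\}$. Then*

$$
T^{\mathrm{opt}}\ge\sum_{c=1}^C\alpha_c\,m_c(1-\ln m_c). \tag{9}
$$

As $p_c\to0$, the quantity $m_c(1-\ln m_c)$ is asymptotic to $p_c\ln(1/p_c)/(\ln2)^2$, the homogeneous rate found in [4]. By (9), these contributions add up even when pools may mix clusters.

## V. NUMERICAL COMPARISONS

Section IV of [2] considers $N=10000$ samples with prevalence rates $(0.005,0.05,0.5)$ and fractions $(0.8,0.12,0.08)$. With no limit on the pool size, the maxima in (2) and (3) are attained by pools from the first cluster, and $f\approx95.85$ and $g\approx96.55$. The resulting values, rounded, are as follows.

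| Quantity | Tests per sample |
|---|---|
| Lower bound (7) | 0.058 |
| Lower bound (8) | 0.107 |
| Lower bound (9) | 0.168 |
| Heterogeneity aware scheme, as reported in [2] | 0.175 |

Corollary 1 does not supersede Theorem 1. It makes no use of $s_{\max}$, and (8) can be larger even without a pool size limit. For one large cluster of prevalence $0.1$, (8) gives $0.580$ and (9) gives $0.552$.

## VI. CONCLUSION

Once individual tests may have arbitrary prices, both lower bounds of [2] follow from one induction on the number of pools. The general correlation inequality, the averaging step and the optimization over the size of Stage 1 are no longer needed. The argument does not take advantage of a limit on the number of tests per sample, and the question raised in [2] of doing so is not addressed here.

## APPENDIX A
## PROOF OF LEMMA 1

We use induction on $|D|$, for all prices at once. If $D$ is empty, every sample is hidden, and (6) follows term by term from $y\ge1+\ln y$ with $y=x_n/\mu_n$.

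Otherwise, delete one pool $S$ to obtain a design $D'$, and let $H_n'$ be the event that $n$ is hidden under $D'$. For $n\notin S$ we have $H_n=H_n'$.

For $n\in S$, let $A_n\subseteq H_n'$ be the event that every pool of $D'$ containing $n$ has a positive sample *outside* $S$. Sample $n$ is hidden under $D'$ but not under $D$ exactly when $S$ is negative and $A_n$ occurs. These two events involve disjoint sets of samples, so they are independent under $P_n$. Hence

$$
P_n(H_n)=P_n(H_n')-\big(1-P_n(S^+)\big)P_n(A_n)\ \ge\ P_n(S^+)\,P_n(H_n'). \tag{10}
$$

Set $x_n'=x_nP_n(S^+)$ for $n\in S$, and $x_n'=x_n$ otherwise. These prices are positive by (5). Then

$$
\begin{aligned}
|D|+\sum_n x_nP_n(H_n)
&\overset{(a)}{\ge}1+|D'|+\sum_n x_n'P_n(H_n')\\
&\overset{(b)}{\ge}1+\sum_n\mu_n\Big(1+\ln\frac{x_n}{\mu_n}\Big)+\sum_{n\in S}\mu_n\ln P_n(S^+)\\
&\overset{(c)}{\ge}\sum_n\mu_n\Big(1+\ln\frac{x_n}{\mu_n}\Big),
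\end{aligned}
$$

where (a) uses (10), (b) is the induction hypothesis for $D'$ with prices $x_n'$, and (c) is (5). ∎

## APPENDIX B
## PROOF OF THEOREM 1

Fix a design whose pools all have at least two members, so that their compositions lie in $\mathcal W$.

### A. Lower Bound 1

Take $P_n=P$, $\mu_n=1/f$ and $x_n=1$. Since $P(S^+)=1-\prod_cq_c^{w_c}$, definition (2) gives (5). Dividing (6) by $N$ gives (7).

### B. Lower Bound 2

Take $P_n=P(\,\cdot\mid v_n=0)$, $\mu_n=1/g$ and $x_n=q_{\gamma_n}$. If $n\in S$ belongs to cluster $c$, then

$$
P_n(S^+)=1-q_c^{w_c-1}\prod_{d\ne c}q_d^{w_d}\ \ge\ 1-q_c^{w_c-1}q_{\max}^{\,w-w_c},
$$

so definition (3) gives (5). A positive sample is always hidden, and hence $P(H_n)=p_{\gamma_n}+x_nP_n(H_n)$. Adding $\sum_np_{\gamma_n}$ to both sides of (6) and dividing by $N$ gives (8). ∎

## APPENDIX C
## PROOF OF COROLLARY 1

Take $P_n=P$, $\mu_n=m_{\gamma_n}$ and $x_n=1$. For a nonempty pool $S$, put $z=\prod_{n\in S}q_{\gamma_n}\in(0,1)$. Then $\sum_{n\in S}\mu_n\le-\ln z/(\ln2)^2$, and so

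$$
-\sum_{n\in S}\mu_n\ln P(S^+)\le\frac{\ln z\,\ln(1-z)}{(\ln2)^2}\le1.
$$

To check the last inequality, note that $\ln z\ln(1-z)$ is symmetric about $1/2$. Its derivative has the sign of $u(z)=(1-z)\ln(1-z)-z\ln z$. On $(0,1/2)$ we have $u''(z)=1/(1-z)-1/z<0$, and $u$ tends to $0$ at both ends, so $u\ge0$ there. The maximum is therefore $(\ln 2)^2$, attained at $z=1/2$.

Thus (5) holds, and dividing (6) by $N$ gives (9). ∎
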